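\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Oblivious Network Interdiction: Polylogarithmic Efficiency Loss\\ without Coordination on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decentralized shortest path interdiction games of Sreekumaran, Hota, Liu, Uhan and Sundaram, $F$ agents spend separate budgets to lengthen the edges of one network, and selfish play can leave every agent worse off than central planning by a factor of nearly $F$. We show that the loss can be made independent of $F$ with no communication among the agents, provided that the network is undirected, interdiction is continuous, and all agents face the same edge costs. We compute from the network alone one spending plan for each source-target pair. If every agent follows the plan of its own pair, then for every set of agents and all budgets the outcome is proportionally fair, and hence Pareto optimal, to within a factor $O(\log^3 n\log(nW))$. Here $n$ is the number of nodes and $W$ is the ratio of the largest to the smallest positive initial length. The factor is $O(\log^2 n)$ when the initial lengths are zero. If budgets can also be redivided, $O(\log F)$ rounds of redivision attain the utilitarian optimum to within the same order. We prove that rules of this kind must lose $\Omega(\log n)$ on trees, and a polynomial factor if arcs are directed or costs are agent-specific.
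\end{abstract}

\section{Introduction}

A shortest path interdictor pays to lengthen the edges of a network so as to delay an adversary who travels between two nodes. When edges can be lengthened continuously at linear cost, a single interdictor faces a linear program \cite{FH}; the discrete version is treated in \cite{IW}. Many networks, however, are defended by several agencies, each with a budget and an adversary of its own.

Sreekumaran, Hota, Liu, Uhan and Sundaram \cite{SHLUS} introduced \emph{decentralized shortest path interdiction (DSPI) games} to measure what this division of responsibility costs. Their motivation includes a supervisor who assigns adversaries to agents and then leaves the agents to act separately. They proved that equilibria exist under continuous interdiction, gave algorithms for finding them, and showed that the price of anarchy can grow linearly with the number $F$ of agents. They left open the design of interventions that reduce this loss.

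Decentralized agents differ from a central planner in two ways: they are selfish, and they do not coordinate. In this paper we ask how much loss the second difference forces. An \emph{oblivious rule} tells an agent how to spend, given the network and the agent's own terminals and budget. The agent does not learn who else is present or what they do. It is not evident that a good rule can exist. Whether an expensive shared cut is better than a cheap private one depends on how many others contribute to it, and contributions to different cuts need not help one another. Spending as if alone guarantees a factor $F$, and spreading the budget over all edges guarantees a factor equal to the number of edges. We know of no better earlier guarantee.

The closest earlier work concerns oblivious routing. R\"acke \cite{R02,R08} showed that undirected networks admit demand-independent routings with congestion $O(\log n)$ times the optimum, whereas directed networks can force a polynomial factor \cite{ACFKR}. Ghaffari, Haeupler and Zuzic \cite{GHZ} also controlled path lengths, using the hop-constrained tree embeddings of \cite{HHZ}; see also \cite{Filtser}. Oblivious network design is studied in \cite{GHR}. In those problems an agent chooses a path and the objective is a global cost. Here an agent buys a share of a public good, and its own payoff depends on what the others buy. Our efficiency measure comes from the study of public goods \cite{FGM,EKPS}, where it extends Kelly's proportional fairness \cite{Kelly}. Selfish contributions are proportionally fair for Leontief utilities \cite{BGSS}, but shortest path utilities do not share this property.

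Our construction borrows several tools. We use the random shifts of Miller, Peng and Xu \cite{MPX}, and the fact, due to Czumaj and Davies \cite{CD} and to Kyng, Probst Gutenberg and Rieder \cite{KPR}, that the resulting cluster radii are small on average over scales. Pairing cuts with paths and then reweighting the edges is R\"acke's method \cite{R08}. The fractional cuts that accommodate initial lengths are akin to the moving cuts of \cite{HWZ}. We prove the versions of these tools that we need. The main new step turns such a decomposition into spending plans and bounds the efficiency of their sum.

Our contributions are as follows; the positive ones assume an undirected network, continuous interdiction and common edge costs. First, we construct an oblivious rule that is proportionally fair to within a factor $\alpha=O(\log^3 n\log(nW))$ for all sets of agents and all budgets at once (Theorem~\ref{thm:main}). For zero initial lengths, $\alpha=O(\log^2n)$. For equal budgets and a known bound $F$ on the number of agents, $W$ can be replaced by $F$. Second, we derive two interventions. If agents must spend a fraction $\epsilon$ of their budgets by the rule, every equilibrium has loss at most $\alpha/\epsilon$, and each agent keeps a fraction $1-\epsilon$ of its unrestricted best-response payoff (Proposition~\ref{prop:levy}). If agents follow the rule and budgets are redivided in proportion to results, the utilitarian benchmark of \cite{SHLUS} is met to within $2\alpha$ in $\lceil\log_2F\rceil$ rounds (Theorem~\ref{thm:util}). Third, we prove lower bounds for all oblivious rules: $\Omega(\log n)$ on trees with zero initial lengths, $\Omega(\log^2n/\log\log n)$ when $W$ is polynomial in $n$, and $\Omega(n^{1/5})$ on directed networks. Agent-specific costs also force a polynomial loss. We do not determine the exact power of the logarithm in the undirected case.

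Section~2 gives the model. Section~3 develops the network decomposition, and Section~4 uses it to construct the rule and the interventions. Section~5 contains the lower bounds, and Section~6 concludes.

\section{Oblivious Network Interdiction}

\subsection{Formulation}

Let $G=(V,A)$ be a connected simple undirected graph with $n\ge3$ nodes and $m$ edges. Edge $a$ has an initial length $d^0_a\ge0$, and lengthening it by one unit costs $c_a>0$. Let $W$ be the ratio of the largest to the smallest positive initial length, with $W=1$ if $d^0=0$. Paths are simple, and we write $x(Q)=\sum_{a\in Q}x_a$ for $Q\subseteq A$. For a pair $p=\{s,t\}$ of distinct nodes, a \emph{$p$-path} is a path between $s$ and $t$. For $x\in\Real^A_+$, let
\[
\theta_p(x)=\min\{d^0(P)+x(P): P\text{ a $p$-path}\}.
\]
This function is nondecreasing and concave, and
\begin{equation}\label{eq:scale}
\theta_p(\lambda x)\ge\lambda\,\theta_p(x)\qquad\text{for }0\le\lambda\le1.
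\end{equation}

A \emph{roster} is a set $\mathcal F$ of $F$ agents, each with a pair $p^f$ and a budget $b^f>0$. Let $B=\sum_fb^f$. Agent $f$ chooses $x^f\ge0$ with $c\cdot x^f\le b^f$. The \emph{outcome} is $x=\sum_fx^f$, and agent $f$ receives $\theta^f(x)=\theta_{p^f}(x)$. This is the continuous DSPI game of \cite{SHLUS}, with undirected edges and common costs.

A central planner may choose any \emph{affordable} vector, that is, any $y\ge0$ with $c\cdot y\le B$. The \emph{efficiency loss} of an outcome is
\begin{equation}\label{eq:loss}
\loss(x)=\max_{y\text{ affordable}}\ \sum_{f\in\mathcal F}\frac{b^f}{B}\,\frac{\theta^f(y)}{\theta^f(x)},
\end{equation}
which is infinite if some $\theta^f(x)$ is zero. An outcome with $\loss(x)\le\alpha$ is called \emph{$\alpha$-proportionally fair}. In that case the planner cannot multiply every payoff by more than $\alpha$. More strongly, under any affordable $y$, the agents who gain a factor of at least $\alpha/\epsilon$ hold at most a fraction $\epsilon$ of the total budget. By the inequality of arithmetic and geometric means, the Nash welfare $\prod_f\theta^f(x)^{b^f/B}$ is also within a factor $\alpha$ of its maximum. We treat the utilitarian objective $\sum_f\theta^f$ in Section~\ref{sec:interventions}.

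\subsection{Equilibria and Oblivious Rules}

Every Nash equilibrium has loss at most $F$. Indeed, agent $f$ can deviate to $(b^f/B)y$, so by \eqref{eq:scale} each term of \eqref{eq:loss} is at most $1$. A simplification of the ladder network of \cite{SHLUS} shows that this bound is tight, even on trees.

\begin{example}\label{ex:star}
Join a source $s$ to a hub by an edge of cost $1+\epsilon$, and join the hub to targets $t^1,\dots,t^F$ by edges of cost $1$. Let $d^0=0$ and $p^f=\{s,t^f\}$. For agent $f$ it is strictly dominant to spend everything on the edge at $t^f$, so its equilibrium payoff is $b^f$. The planner can give every agent $B/(1+\epsilon)$ by spending on the edge at $s$. Both \eqref{eq:loss} and the utilitarian ratio are thus at least $F/(1+\epsilon)$, however $B$ is divided among the agents.
\end{example}

\begin{definition}
An \emph{oblivious rule} for $(G,d^0,c)$ assigns to each pair $p$ and budget $b$ a vector $x(p,b)\ge0$ with $c\cdot x(p,b)\le b$. Its outcome on a roster is $\sum_fx(p^f,b^f)$. The rule is \emph{linear} if $x(p,b)=b\,z_p$ for fixed vectors $z_p$.
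\end{definition}

The guarantees below carry over, with an extra factor $2$, to directed networks in which each arc has a reverse arc of the same cost and initial length. An agent splits its spending evenly between the two directions, and a planner's vector is dominated by the undirected vector that takes the larger of its two entries.

\section{Network Structure and Analysis}

\subsection{Barrier Systems}

We pair each investment that an agent might make with a set of edges. The investment gives a lower bound on what the agents achieve, and the edges give an upper bound on what the planner can achieve. Fix the parameters
\begin{gather*}
J=\lceil5\log_2n\rceil,\qquad h=2J+1,\qquad R=192(J+1),\\
\Lambda=2h\lceil R\ln(64n)\rceil,\qquad \beta=\lceil(224+2R/n)(1+\ln 2n)\rceil.
\end{gather*}
Thus $h$ and $\beta$ are $O(\log n)$, and $\Lambda=O(\log^3n)$.

Throughout this section we fix a vector $\ell\in\Real^A_+$, which will later be a rescaling of $d^0$. A path $P$ is \emph{short} if $\ell(P)\le1/2$. A pair $p$ is \emph{close} if there is a short $p$-path. A vector $g\in\Real^A_+$ \emph{blocks} $p$ if $g(P)\ge1/2$ for every short $p$-path $P$.

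\begin{definition}
A \emph{barrier system} $H$ consists of a finite list of \emph{items} $(g^q,Q^q)$, with $g^q\in\Real^A_+$ and $Q^q\subseteq A$, and a set $I_H(p)$ of at most $h$ items for each close pair $p$. Whenever $I_H(p)$ is nonempty, we require that
\begin{enumerate}
\item[(i)] $g^q$ blocks $p$ for every $q\in I_H(p)$, and
\item[(ii)] $\bigcup_{q\in I_H(p)}Q^q$ contains a $p$-path $P$ with $\ell(P)\le\Lambda$.
\end{enumerate}
The \emph{load} of $H$ on an edge $a$ is $L^H_a=\sum_{q:\,a\in Q^q}c\cdot g^q$.
\end{definition}

Exchanging sums gives, for every $y\in\Real^A_+$,
\begin{equation}\label{eq:load}
y\cdot L^H=\sum_q(c\cdot g^q)\,y(Q^q).
\end{equation}
When $\ell=0$, the items can be thought of as the cuts of a decomposition tree, each paired with the path to which its tree edge is mapped, as in \cite{R08}.

\subsection{Existence of Systems with Small Load}

We first control one weighted sum of the loads.

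\begin{lemma}\label{lem:shift}
For every $w\in\Real^A_+$ with $c\cdot w=1$, there is a random barrier system $H$ such that $\E[w\cdot L^H]\le\beta$ and $\Pr[I_H(p)=\emptyset]\le1/16$ for every close pair $p$. For rational data it can be sampled in expected polynomial time.
\end{lemma}

\begin{proof}
\emph{Centers.} For each integer $i$, let $\rho_i$ be the shortest path distance under the edge lengths $\ell+2^{-i}w$, and fix a shortest path between every two nodes. Note that $\rho_{i+1}\le\rho_i$. For each node $r$ draw two integer \emph{shifts} $\delta^0_r$ and $\delta^1_r$. All shifts are independent, with $\Pr[\delta\ge k]=(1-1/R)^k$ for $k=0,1,\dots$. Their maximum $\delta^*$ satisfies
\begin{equation}\label{eq:max}
\Pr[\delta^*>\zeta]\le2ne^{-\zeta/R}\quad(\zeta\ge0),\qquad\text{and hence}\qquad \E\delta^*\le R(1+\ln2n).
\end{equation}
The \emph{score} and the \emph{lead} of $r$ at a node $v$ are
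\[
\sigma_i(r,v)=\delta_r^{\,i\bmod2}-\rho_i(r,v),\qquad
\mu_i(r,v)=\sigma_i(r,v)-\max_{r'\ne r}\sigma_i(r',v).
\]
The \emph{center} $r_i(v)$ is the node of highest score at $v$, with ties broken in a fixed order. Write $\mu_i(v)=\mu_i(r_i(v),v)$, and let $P_i(v)$ be the fixed $\rho_i$-shortest path from $v$ to $r_i(v)$. A node with positive lead at $v$ is the center of $v$. The triangle inequality gives
\begin{equation}\label{eq:lip}
|\mu_i(r,u)-\mu_i(r,v)|\le2\rho_i(u,v).
\end{equation}
We use three facts about each node $v$.
\begin{enumerate}
\item[(A)] $\ell(P_i(v))+2^{-i}w(P_i(v))\le\delta^*$ for all $i$.
\item[(B)] $\sum_{i\in\mathbb Z}2^{-i}w(P_i(v))\le8\delta^*/3$.
\item[(C)] Let $\zeta>0$. Conditional on $r_i(v)$ and $r_{i+1}(v)$, each of the events $\mu_i(v)<\zeta$ and $\mu_{i+1}(v)<\zeta$ has probability at most $\lceil\zeta\rceil/R$.
\end{enumerate}
Let $M_i$ be the highest score at $v$ at scale $i$. Since $\sigma_i(v,v)\ge0$, we have $0\le M_i\le\delta^*$, which gives (A). Scales $i$ and $i+2$ use the same shifts. Evaluating the score of $r_i(v)$ at scale $i+2$ along $P_i(v)$ gives
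\[
M_{i+2}\ge M_i+\tfrac34\,2^{-i}w(P_i(v)).
\]
Summing separately over even and odd $i$ gives (B).

For (C), fix a node $r$ and all shifts except $\delta=\delta_r^{\,i\bmod2}$. This determines $r_{i+1}(v)$. There is an integer $T\ge0$ such that $r_i(v)=r$ exactly when $\delta\ge T$, and then $\mu_i(v)\ge\delta-T$. Given $\delta\ge T$, the difference $\delta-T$ has the original geometric distribution, which takes each value with probability at most $1/R$. This proves the claim for $\mu_i(v)$. The argument for $\mu_{i+1}(v)$ is the same with the parities exchanged.

\smallskip
\emph{Items.} Let $p=\{s,t\}$ be close. Let $\kappa_p$ be the maximum of $\min_{a\in P}c_a$ over short $p$-paths $P$. Let $k_p$ be the least integer with $2^{k_p}\ge2/\kappa_p$, and put $j_p=k_p-J$. A path attaining $\kappa_p$ has $w(P)\le c\cdot w/\kappa_p=1/\kappa_p$. Hence
\begin{equation}\label{eq:window}
\rho_{k_p}(s,t)\le1,\qquad\text{while}\qquad 2^{j_p}\le\frac4{\kappa_pn^5}.
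\end{equation}
The \emph{private item} of $p$ has $Q=P_{j_p}(s)\cup P_{j_p}(t)$, and its vector $g$ is the indicator of $\{a:c_a\le\kappa_p\}$. This vector blocks $p$ by the definition of $\kappa_p$.

Next consider each scale $i$ with $j_p\le i<k_p$ for some close $p$. A \emph{cell} of scale $i$ is a nonempty set $S=\{v:r_i(v)=r,\ r_{i+1}(v)=r'\}$. Let $S_i(v)$ be the cell containing $v$. Define
\[
\varphi_S(v)=\min\bigl\{1,\ \tfrac12\mu_i(r,v)^+,\ \tfrac12\mu_{i+1}(r',v)^+\bigr\},
\]
where $\zeta^+=\max\{\zeta,0\}$. This function vanishes outside $S$, and $|\varphi_S(u)-\varphi_S(v)|\le\rho_i(u,v)$ by \eqref{eq:lip}. Put $\omega_i(v)=w(P_i(v))+w(P_{i+1}(v))$, and let $v_S$ minimize $\omega_i$ over $S$. The item of the cell $S$ is given by
\[
g^S_{uv}=\bigl(|\varphi_S(u)-\varphi_S(v)|-\ell_{uv}\bigr)^+\quad(uv\in A),\qquad Q^S=P_i(v_S)\cup P_{i+1}(v_S).
\]
The set $Q^S$ connects $r$ to $r'$.

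\smallskip
\emph{The sets $I_H(p)$.} Fix a close pair $p=\{s,t\}$. Consider the event that $\delta^*\le R\ln(64n)$ and that $\mu_i(s),\mu_i(t)\ge3$ for all $j_p\le i\le k_p$. By \eqref{eq:max} and (C), it fails with probability at most $1/32+6(J+1)/R=1/16$. If it fails, put $I_H(p)=\emptyset$.

Suppose it holds. By \eqref{eq:lip} and \eqref{eq:window}, the node $r_{k_p}(s)$ has positive lead at $t$, so $r_{k_p}(s)=r_{k_p}(t)$. Let $i^*$ be the least $i\ge j_p$ with $r_i(s)=r_i(t)$. Let $I_H(p)$ consist of the private item and the items of $S_i(s)$ and $S_i(t)$ for $j_p\le i<i^*$. These are at most $h$ items. For each of these cells, $\varphi_S$ equals $1$ at one terminal and $0$ at the other. Thus $g^S(P)\ge1-\ell(P)\ge1/2$ for every short $p$-path $P$, which proves (i). The edge sets of the items connect consecutive nodes of the sequence
\[
s,\ r_{j_p}(s),\ \dots,\ r_{i^*}(s)=r_{i^*}(t),\ \dots,\ r_{j_p}(t),\ t.
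\]
By (A) their total $\ell$-length is at most $2h\delta^*\le\Lambda$, which proves (ii).

\smallskip
\emph{The load.} We bound the right side of \eqref{eq:load} with $y=w$. By (A) and \eqref{eq:window}, the private item of $p$ contributes at most $m\kappa_p\cdot2\cdot2^{j_p}\delta^*\le8m\delta^*/n^5$. All private items together contribute at most $2\delta^*/n$.

Since $g^S_a=0$ unless $S$ contains an end of $a$, the choice of $v_S$ shows that the cells of scale $i$ contribute at most
\[
\sum_{a\in A}c_a\sum_{v\in a}g_a^{S_i(v)}\,\omega_i(v).
\]
Fix an edge $a=uv$, and put $S=S_i(v)$ and $\tau=2^{-i}w_a$. We always have $g^S_a\le\min\{1,\tau\}$, and $g^S_a=0$ if $\ell_a\ge1$. Suppose $\ell_a<1$, so that $\rho_i(u,v)\le1+\tau$. If $\mu_i(v),\mu_{i+1}(v)\ge4+2\tau$, then \eqref{eq:lip} gives $\varphi_S(u)=\varphi_S(v)=1$, and again $g^S_a=0$. Therefore (C) yields
\[
\E\bigl[g_a^{S_i(v)}\bigm|r_i(v),r_{i+1}(v)\bigr]\le\min\{1,\tau\}\,\frac{2(5+2\tau)}R\le\frac{14\cdot2^{-i}w_a}R.
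\]
The two centers determine $\omega_i(v)$, and (B) gives $\sum_i2^{-i}\omega_i(v)\le8\delta^*$. The expected contribution of all cells is therefore at most
\[
\frac{14}R\sum_{a\in A}c_aw_a\sum_{v\in a}\E\sum_i2^{-i}\omega_i(v)\le\frac{224\,\E\delta^*}R.
\]
With \eqref{eq:max}, this gives $\E[w\cdot L^H]\le\beta$. The construction uses $O(n^2J)$ scales, each requiring only shortest path computations with numbers of polynomial size.
\end{proof}

Reweighting the edges now controls all loads simultaneously.

\begin{proposition}\label{prop:mix}
For every $\ell\in\Real^A_+$ there is a probability distribution on $O(n^2\log n)$ barrier systems such that $\E L^H_a\le7\beta c_a$ for every edge $a$, and $\Pr[I_H(p)=\emptyset]\le1/2$ for every close pair $p$. For rational data it can be computed in expected polynomial time.
\end{proposition}

The proof is a standard multiplicative weights argument \cite{Young,R08}, which we give in Appendix~\ref{app:mix}.

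\section{Computing an Efficient Rule}

\subsection{A Single Payoff Level}

For each vector $\ell$ that we use, fix one distribution from Proposition~\ref{prop:mix}, common to all agents. For a close pair $p$, define
\begin{equation}\label{eq:plan}
z^\ell_p=\E_H\sum_{q\in I_H(p)}\frac{g^q}{h\,(c\cdot g^q)},
\end{equation}
and put $z^\ell_p=0$ for other pairs. The denominators are positive, because $g^q$ blocks a close pair. The plan spends the same amount on each item of $I_H(p)$, and $c\cdot z^\ell_p\le1$.

We say that $\ell$ \emph{fits} a level $U>0$ if, for every path $P$,
\[
d^0(P)\le U/2\ \Longrightarrow\ \ell(P)\le1/2,\qquad\text{and}\qquad \ell(P)\le\Lambda\ \Longrightarrow\ d^0(P)\le\Lambda U.
\]
The next result is the key estimate. If an agent has a low payoff, its items must be poorly funded. All agents who use an item contribute to it, so those agents have a small total budget, and this cancels their large ratios in \eqref{eq:loss}. Put $\gamma=224h\beta=O(\log^2n)$.

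\begin{proposition}\label{prop:level}
Let $\ell$ fit $U$, let $\mathcal G$ be a set of agents, and let $\eta>0$. Suppose that $x\ge\eta\sum_{f\in\mathcal G}b^fz^\ell_{p^f}$ and that $0<\theta^f(x)\le U/2$ for all $f\in\mathcal G$. Then for every $y\in\Real^A_+$,
\[
\sum_{f\in\mathcal G}b^f\,\frac{\theta^f(y)-\Lambda U}{\theta^f(x)}\le\frac\gamma\eta\,c\cdot y.
\]
If $d^0=0$, the same holds with the term $\Lambda U$ deleted.
\end{proposition}

\begin{proof}
For $f\in\mathcal G$, let $P^f$ be a shortest $p^f$-path under $d^0+x$. Since $d^0(P^f)\le U/2$, this path is short and $p^f$ is close. Write $I^f_H=I_H(p^f)$. For an item $q$ of $H$, let $b(q)$ be the total budget of the agents $f\in\mathcal G$ with $q\in I^f_H$. Ignore items with $b(q)=0$, and define the \emph{height} of every other item by
\[
\lambda_q=\frac{\eta\,b(q)}{h\,(c\cdot g^q)}.
\]
By \eqref{eq:plan}, $x\ge\E_H\sum_q\lambda_qg^q$. Property (i) then gives
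\[
\theta^f(x)\ge x(P^f)\ge\tfrac12\,\E_H\sum_{q\in I^f_H}\lambda_q.
\]
By Markov's inequality, the sum on the right exceeds $8\theta^f(x)$ with probability at most $1/4$. So with probability at least $1/4$, the set $I^f_H$ is nonempty and all its items have $\lambda_q\le8\theta^f(x)$. For such an $H$, property (ii) supplies a $p^f$-path of initial length at most $\Lambda U$ inside $\bigcup_{q\in I^f_H}Q^q$. Hence
\[
\theta^f(y)-\Lambda U\le\sum_{q\in I^f_H}y(Q^q)\le8\theta^f(x)\sum_{q\in I^f_H}\frac{y(Q^q)}{\lambda_q}.
\]
If $d^0=0$, the term $\Lambda U$ is not needed here. The last sum is nonnegative for every $H$, so
\[
\frac{\theta^f(y)-\Lambda U}{\theta^f(x)}\le32\,\E_H\sum_{q\in I^f_H}\frac{y(Q^q)}{\lambda_q}.
\]
Multiply by $b^f$ and sum over $\mathcal G$. By \eqref{eq:load} and Proposition~\ref{prop:mix}, the right side becomes
\[
32\,\E_H\sum_q\frac{b(q)}{\lambda_q}\,y(Q^q)\le\frac{32h}\eta\,\E_H[y\cdot L^H]\le\frac{224h\beta}\eta\,c\cdot y.\qedhere
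\]
\end{proof}

\subsection{The Oblivious Rule}

An agent does not know the level that its payoff will reach, so it divides its budget among all levels that could matter.

\begin{theorem}\label{thm:main}
Consider an undirected network with continuous interdiction and common edge costs.
\begin{enumerate}
\item[(a)] There is a linear oblivious rule, with all entries of all $z_p$ positive, whose outcome on every roster has loss $O(\log^3n\log(nW))$.
\item[(b)] If $d^0=0$, the loss of this rule is $O(\log^2n)$.
\item[(c)] For every $\Gamma\ge1$, there is an oblivious rule with loss $O(\log^3n\log(n\Gamma))$ on every roster in which $B\le\Gamma b^f$ for all $f$.
\end{enumerate}
The implied constants are absolute. For rational data, the rules can be computed in expected polynomial time.
\end{theorem}

\begin{proof}
Let $U$ range over the numbers $2^i$, $i\in\mathbb Z$. Put $\ell^U=0$ if $U\ge d^0(A)$. Otherwise let $d_{\min}$ be the least positive initial length, and put
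\[
\ell^U=d^0/\max\{U,U_0\},\qquad U_0=d_{\min}/(2\Lambda).
\]
In all cases $\ell^U$ fits $U$. The only point to check is that, when $U<U_0$, a path with $\ell^U(P)\le\Lambda$ has $d^0(P)\le d_{\min}/2$ and hence $d^0(P)=0$. The set $\mathcal L$ of distinct vectors $\ell^U$ has size $K\le\log_2(2\Lambda mW)+3$, and $K=1$ if $d^0=0$.

Let $\bar z_a=1/(mc_a)$, so that $\bar z$ spreads one unit of money evenly over the edges. The rule is
\begin{equation}\label{eq:rule}
z_p=\frac12\,\bar z+\frac1{2K}\sum_{\ell\in\mathcal L}z^\ell_p.
\end{equation}
Fix a roster, its outcome $x$, and an affordable $y$. All payoffs under $x$ are positive. If $d^0=0$, apply Proposition~\ref{prop:level} to the whole roster, with $\eta=1/2$ and $U$ sufficiently large. This gives $\loss(x)\le2\gamma$ and proves (b).

For (a), partition the roster into the classes
\[
\mathcal F_U=\{f:U/4<\theta^f(x)\le U/2\}.
\]
Since $x\ge B\bar z/2$ and $y_a\le B/c_a$, we have $y\le2mx$. By \eqref{eq:scale}, $\theta^f(y)\le2m\,\theta^f(x)\le mU$ for $f\in\mathcal F_U$. To avoid charging all of $y$ to every class, define
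\[
y^U_a=\begin{cases}\min\{y_a,mU\}&\text{if }c_a<B/U,\\0&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:trunc}
\theta^f(y)\le\theta^f(y^U)+U\quad(f\in\mathcal F_U),\qquad\sum_Uc\cdot y^U\le(2\log_2m+3)B.
\end{equation}
For the first inequality, take a shortest $p^f$-path $P$ under $d^0+y^U$. If $y^U_a=mU$ for some $a\in P$, then $\theta^f(y^U)\ge mU\ge\theta^f(y)$. Otherwise $y$ and $y^U$ differ on $P$ only at edges with $c_a\ge B/U$, and the entries of $y$ on all such edges sum to at most $U$.

For the second inequality, fix an edge $a$. At most $2\log_2m+1$ levels lie in the interval $[B/(m^2c_a),B/c_a)$, and each contributes at most $c_ay_a$. Higher levels contribute nothing. Lower levels sum to at most $2B/(m^2c_a)$, so together they contribute at most $2B/m$. Summing over the edges proves \eqref{eq:trunc}.

Apply Proposition~\ref{prop:level} to $\mathcal F_U$, $\ell^U$ and $y^U$, with $\eta=1/(2K)$. Together with \eqref{eq:trunc} and $U<4\theta^f(x)$, it gives
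\[
\sum_{f\in\mathcal F_U}b^f\,\frac{\theta^f(y)}{\theta^f(x)}\le4(\Lambda+1)\sum_{f\in\mathcal F_U}b^f+2K\gamma\;c\cdot y^U.
\]
Summing over $U$ and dividing by $B$, we obtain
\begin{equation}\label{eq:final}
\loss(x)\le4(\Lambda+1)+2K\gamma(2\log_2m+3)=O(K\log^3n),
\end{equation}
which proves (a).

The derivation of \eqref{eq:final} used only that each $f\in\mathcal F_U$ buys at least $b^f\bigl(\bar z/2+z^{\ell^U}_{p^f}/(2K)\bigr)$. For (c), agent $f$ computes $\tau^f=\theta^f(b^f\bar z/2)>0$. If it buys $b^f\bar z/2$ and $B\le\Gamma b^f$, the outcome lies between $b^f\bar z/2$ and $m\Gamma b^f\bar z$. Thus $\tau^f\le\theta^f(x)\le2m\Gamma\tau^f$, and the level of its class lies in $[2\tau^f,8m\Gamma\tau^f)$. This interval contains at most $\lceil\log_2(4m\Gamma)\rceil$ levels. Take this number as $K$, and let agent $f$ restrict the sum in \eqref{eq:rule} to the vectors $\ell^U$ of these levels. Then \eqref{eq:final} holds again.

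All the rules are assembled from $|\mathcal L|$ applications of Proposition~\ref{prop:mix}, which gives the running time.
\end{proof}

The rule in (a) does not depend on the roster, and payoffs are monotone. Its guarantee therefore holds for every coalition of agents who follow it, measured against the pooled budget of that coalition, whatever the remaining agents do. Agents can also arrive or leave without any other agent changing its plan.

\subsection{Two Interventions}\label{sec:interventions}

In this subsection $(z_p)$ is the rule \eqref{eq:rule}, and $\alpha$ is the bound on its loss from Theorem~\ref{thm:main}. The model of \cite{SHLUS} allows each agent's choices to be restricted to a set $X^f$. Our first intervention chooses this set from the network and the agent's own data.

\begin{proposition}\label{prop:levy}
Let $0<\epsilon<1$, and restrict agent $f$ to $X^f=\{x^f:x^f\ge\epsilon b^fz_{p^f}\}$. The restricted game has an equilibrium, and every feasible outcome has loss at most $\alpha/\epsilon$. At every equilibrium, each agent receives at least $1-\epsilon$ times the payoff of its best unrestricted deviation.
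\end{proposition}

\begin{proof}
A game with nonempty compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium \cite{Rosen}. Every feasible outcome is at least $\epsilon$ times the outcome of the rule, so \eqref{eq:scale} bounds its loss. Finally, let $x^{-f}$ be the sum of the other agents' vectors, and let $x'\ge0$ satisfy $c\cdot x'\le b^f$. Agent $f$ may play $\epsilon b^fz_{p^f}+(1-\epsilon)x'$. By monotonicity and \eqref{eq:scale}, this pays at least $(1-\epsilon)\theta^f(x^{-f}+x')$.
\end{proof}

In particular, the bound on the loss holds at every iterate of best-response dynamics in the restricted game, whether or not the dynamics converge.

We next consider the utilitarian benchmark $\OPT=\max\{\sum_f\theta^f(y):y\text{ affordable}\}$. It may require the whole budget to be spent on behalf of one agent, so some information about the roster is necessary.

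\begin{example}
Take a star with $d^0=0$, having $F$ edges of cost $1$ and one edge of cost $F^2$. Budgets are $1$. Let $F-1$ agents have the ends of the expensive edge as their pair. Under any oblivious rule, together they spend less than $1$ on some cheap edge. Assign the ends of that edge to the last agent. The sum of the payoffs is less than $3$, while $\OPT\ge F$.
\end{example}

It suffices for each agent to report one number per round. Let $F\ge2$. For a division $b\in\Real^{\mathcal F}_+$ of the total budget $B$, put
\[
T^f(b)=\theta^f\Bigl(\sum_{f'}b^{f'}z_{p^{f'}}\Bigr),\qquad \Theta(b)=\sum_fT^f(b).
\]
Before any money is spent, the supervisor starts from the equal division $b_0$ and iterates
\begin{equation}\label{eq:update}
b_{k+1}^f=B\,T^f(b_k)/\Theta(b_k).
\end{equation}

\begin{theorem}\label{thm:util}
On an undirected network with continuous interdiction and common edge costs, there is a $k<\lceil\log_2F\rceil$ with $\Theta(b_k)\ge\OPT/(2\alpha)$.
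\end{theorem}

\begin{proof}
The vectors $z_p$ are positive, so $T$ is positive and continuous on the simplex of divisions. By Brouwer's theorem, \eqref{eq:update} has a fixed point $b_*$, whose entries are necessarily positive. At $b_*$ we have $b_*^f/(B\,T^f(b_*))=1/\Theta(b_*)$ for all $f$. Substituting this into \eqref{eq:loss} gives $\OPT/\Theta(b_*)\le\alpha$.

Let $\nu_k=\min_fb^f_k/b^f_*$. Then $\nu_0\ge1/F$, and $\nu_k\le1$ because both divisions sum to $B$. Monotonicity and \eqref{eq:scale} give $T(b_k)\ge\nu_kT(b_*)$, and therefore
\[
\nu_{k+1}\ge\nu_k\,\Theta(b_*)/\Theta(b_k).
\]
If $\Theta(b_k)<\Theta(b_*)/2$ for all $k<\lceil\log_2F\rceil$, then $\nu_{\lceil\log_2F\rceil}>1$, a contradiction.
\end{proof}

Example~\ref{ex:star} shows that no division of the budget gives such a guarantee under selfish play.

\section{Lower Bounds on Efficiency Losses}

Our lower bounds hold in a strong sense. A rule \emph{fails by a factor $\alpha$} if there are a roster with unit budgets and an affordable $y$ under which every agent has a positive payoff, at least $\alpha$ times its payoff under the rule. The loss on that roster is then at least $\alpha$. By concavity, the bounds also apply to the expected payoffs of randomized rules.

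\begin{lemma}\label{lem:half}
Suppose that on some roster with unit budgets, an affordable $y$ gives every agent at least $Y>0$, while the average payoff under an oblivious rule is at most $Y/\alpha$. Then the rule fails by a factor $\alpha/4$.
\end{lemma}

\begin{proof}
At least half of the agents receive at most $2Y/\alpha$ under the rule. Removing the others cannot raise these payoffs. The remaining agents can afford $y/2$, which gives each of them at least $Y/2$.
\end{proof}

\subsection{Undirected Networks}

\begin{proposition}\label{prop:lower}
Let $N,k\ge1$ be integers, and let $Z=(2N+2)Nk$. There is an undirected network with $\Theta(k4^N)$ nodes and $W\le Z^k$ on which every oblivious rule fails by a factor $Nk/16$. For $k=1$ it is a tree with $d^0=0$.
\end{proposition}

\begin{proof}
Start from the complete $4$-ary tree of depth $N$, whose root is the common target. A tree edge has \emph{rank} $i\in\{0,\dots,N-1\}$ if $4^i$ leaves lie below it. Replace each tree edge of rank $i$ by a path of $k$ \emph{main edges}. The one in position $j\in\{1,\dots,k\}$ has initial length $0$ and cost $2^{N+i}Z^j$. For $j<k$, join the ends of this main edge by a \emph{bypass} of two edges, each of initial length $Z^j/2$ and cost $4^NZ^{k+1}$.

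Fix a tree edge $e$ of rank $i$ and a position $j$. Place $2^{N-i}Z^{2j}$ agents at each leaf below $e$, so that $F=2^{N+i}Z^{2j}$. By spending everything on main edge $j$ of $e$, the planner gives each agent at least $Y=Z^j$.

To bound an agent's payoff under the rule, follow its route to the root, using bypasses in positions below $j$ and main edges elsewhere. This path has initial length at most $2NY/Z$. The total length added to bypass edges is at most $F/(4^NZ^{k+1})\le Y/Z$. Let $\pi(i',j')$ be the fraction of the roster's budget spent on main edges of rank $i'$ and position $j'$. Each such edge lies on the paths of at most a fraction $\min\{1,4^{i'-i}\}$ of the agents. For $j'\ge j$, these edges therefore add at most
\[
\frac{F\,\pi(i',j')\min\{1,4^{i'-i}\}}{2^{N+i'}Z^{j'}}=Y\,\pi(i',j')\,2^{-|i-i'|}Z^{j-j'}
\]
to the average length. The terms with $j'>j$ total at most $Y/Z$. So the average payoff, divided by $Y$, is at most
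\begin{equation}\label{eq:avg}
\frac{2N+2}Z+\sum_{i'}2^{-|i-i'|}\pi(i',j).
\end{equation}

Choose $i$ and $j$ independently and uniformly, and then choose $e$ uniformly among tree edges of rank $i$. Given $i$ and $j$, the mean of $\pi(i',j')$ is the amount $\bar\pi(i',j')$ that a unit-budget agent spends on those edges, averaged over all leaves. This does not depend on $i$ or $j$, and $\sum_{i',j'}\bar\pi(i',j')\le1$. Since $\sum_i2^{-|i-i'|}\le3$, the mean of \eqref{eq:avg} is at most $4/(Nk)$. Lemma~\ref{lem:half} completes the proof.
\end{proof}

Taking $k=1$ gives the bound $\Omega(\log n)$. Taking $k=\lceil N/\log_2N\rceil$ gives $\Omega(\log^2n/\log\log n)$ with $W$ polynomial in $n$. Taking $k=2^N$ gives $\Omega(\log W)$ on networks with $\log n=O(\log\log W)$. Hence the exponent of $\log W$ in Theorem~\ref{thm:main}(a) cannot be lowered.

\subsection{Directed Networks and Agent-Specific Costs}

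The definitions and Lemma~\ref{lem:half} extend to directed networks, with ordered pairs and directed paths.

\begin{proposition}\label{prop:directed}
For all integers $N\ge1$ and $k\ge2$, there is a directed acyclic network with $2^{kN}+(2k)^N+1$ nodes, unit costs and zero initial lengths on which every oblivious rule fails by a factor $\frac14\bigl(\frac{2k}{k+1}\bigr)^N$. The failure occurs on a roster of at most $2^N$ agents with a common target.
\end{proposition}

\begin{proof}
The sources are the binary $N\times k$ matrices $v$. A \emph{selector} $\sigma\in\{1,\dots,k\}^N$ picks one entry from each row, giving a string $v_\sigma\in\{0,1\}^N$. There is a middle node $(\sigma,u)$ for each selector $\sigma$ and each $u\in\{0,1\}^N$, and there is one target $t$. The arcs of \emph{type} $\sigma$ are $v\to(\sigma,v_\sigma)$ for all $v$, and $(\sigma,u)\to t$ for all $u$.

Choose a selector $\sigma$, and values for all entries that it does not select, uniformly at random. Place one agent at each of the $2^N$ matrices with those values. Their paths $v\to(\sigma,v_\sigma)\to t$ are arc-disjoint and use only arcs of type $\sigma$. So their average payoff is at most their average spending on that type. The source of a random agent is uniform and independent of $\sigma$, so this spending has mean at most $k^{-N}$. Fix a roster on which it is at most $k^{-N}$.

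If a selector $\sigma'$ agrees with $\sigma$ in $j$ rows, the sources of the roster reach $2^j$ middle nodes of the form $(\sigma',u)$. Summing over $\sigma'$ gives $(k+1)^N$ middle nodes. By dividing the budget evenly among the arcs from these nodes to $t$, the planner gives every agent $(2/(k+1))^N$. Now apply Lemma~\ref{lem:half}.
\end{proof}

For $k=2$ the factor is $\Omega(n^{1/5})$. For any $\epsilon>0$, a sufficiently large constant $k$ gives $\Omega(F^{1-\epsilon})$. Thus, in terms of $F$, oblivious rules on directed networks can be almost as poor as selfish play. Agent-specific costs also force a polynomial loss, even for rules that may depend on the agent's own costs.

\begin{example}
Join $s$ and $t$ by $N$ disjoint undirected paths of two edges each, with $d^0=0$. Two agents with unit budgets share the pair $\{s,t\}$. Agent 1 has unit costs, so its plan adds at most $1/N$ to some path $P$. Give agent 2 cost $N$ on the edges of $P$ and cost $1/N$ elsewhere. Both payoffs are then at most $2/N$. If instead agent 1 covers $P$ and agent 2 covers the other paths, both payoffs are at least $1$. The ratio is $N/2=\Omega(n)$.
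\end{example}

\section{Conclusions and Future Work}

On undirected networks with continuous interdiction and common costs, a lack of coordination does not force an efficiency loss that grows with the number of agents. A table of spending plans, computed once from the network, keeps the loss polylogarithmic in $n$ and $W$ for every roster. Neither undirectedness nor common costs can be dropped.

The exact loss remains open. For zero initial lengths it lies between $\Omega(\log n)$ and $O(\log^2n)$. For polynomially bounded $W$ it lies between $\Omega(\log^2n/\log\log n)$ and $O(\log^4n)$. Our interventions also assume that each agent can be held to the plan of its true source-target pair. It would be valuable to know what can be achieved when these pairs are private and may be misreported.

\appendix

\section{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

Take one coordinate for each edge and one for each close pair. Their number $M$ satisfies $2\le M\le n^2$. For a barrier system $H$, define $v^H\in\Real^M_+$ by setting $v^H_a=L^H_a/(\beta c_a)$, and by setting $v^H_p=16$ if $I_H(p)=\emptyset$ and $v^H_p=0$ otherwise.

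Given positive weights $\pi\in\Real^M$, apply Lemma~\ref{lem:shift} with $w_a=\pi_a/(c_a\sum_{a'\in A}\pi_{a'})$. Then $\E[\pi\cdot v^H]\le\sum_j\pi_j$. By Markov's inequality, an expected number of at most two samples yields a system with
\begin{equation}\label{eq:oracle}
\pi\cdot v^H\le2\sum_j\pi_j.
\end{equation}

Start with $T=0\in\Real^M$ and $S=0$. In each step, put $\pi_j=2^{\lfloor T_j\rfloor}$ and find a system $H$ satisfying \eqref{eq:oracle}. Give it the weight $\lambda=1/\max\{1,\|v^H\|_\infty\}$, add $\lambda v^H$ to $T$, and add $\lambda$ to $S$. Stop as soon as $S\ge\lceil\log_2M\rceil$.

Let $\Phi=\sum_j2^{T_j}$. Since $2^\zeta\le1+\zeta$ on $[0,1]$, one step increases $\Phi$ by at most
\[
\lambda\sum_j2^{T_j}v^H_j\le2\lambda\,\pi\cdot v^H\le4\lambda\Phi.
\]
Thus $\Phi\le Me^{4S}\le M2^{6S}$ throughout, and $T_j\le\log_2M+6S$ for all $j$. Each step increases either $S$ or some $T_j$ by $1$, so there are $O(M\log M)$ steps. At termination, $T_j\le7S$ for all $j$. Choosing each recorded system with probability $\lambda/S$ gives $\E v^H_j\le7$. This means that $\E L^H_a\le7\beta c_a$ and $\Pr[I_H(p)=\emptyset]\le7/16$. The weights $\pi_j$ have $O(\log M)$ bits, so the procedure runs in expected polynomial time. \hfill$\Box$

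\end{document}
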